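# A short duality proof of mean square stability for random linear hyperbolic balance laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bambach, Gerster, Herty and Imran gave an exponential mean square estimate for diagonalized stochastic Galerkin formulations of linear hyperbolic balance laws with nonvanishing speeds and dissipative boundary feedback. We derive it directly from the definition of an $L^2$-solution. The equation is tested with the weighted solution, shifted backward along the characteristics. No regularity theorem, semigroup generation theorem or approximation by smooth solutions is needed. The printed statement contains two normalization errors. We prove the corrected statement, with the rate derived in the original proof, and show by examples that neither correction can be omitted.

## 1. Introduction

Weighted $L^2$-norms are the standard Lyapunov functions in the boundary control of one-dimensional hyperbolic systems [2–6]. Exponential weights turn transport into decay, provided that the boundary conditions are *dissipative*. Bambach, Gerster, Herty and Imran [1] applied this method to polynomial chaos expansions of random balance laws. Their main result [1, Th. 2] bounds the mean squared expansion by $ce^{-\mu t}$ times its initial value, with an explicit rate $\mu$.

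The usual proof differentiates the Lyapunov function and integrates by parts. This computation is short, but it does not apply to $L^2$-solutions. In [1] it is completed by approximating the initial values, invoking a regularity theorem [2, App. A] for the approximate solutions, and passing to the limit. The sign of the boundary terms is taken from [7]. A density argument is also used for semilinear systems [8]. Alternatively, one can verify the hypotheses of the Lumer–Phillips theorem, including its range condition [9]. The recent stability theory for port-Hamiltonian systems [10] starts from a generation theorem as well. Each of these routes needs a theorem that supplies sufficiently regular solutions.

The proof below avoids that step. Instead of differentiating the solution, we shift a test function. The dissipativity condition says that this shift is a contraction, and the inequality $2ab\le a^2+b^2$ then compares the Lyapunov function at two nearby times. Nothing from the theory of hyperbolic equations is used beyond the definition of a solution.

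The ingredients have predecessors. The weights are those of [1], which follow [2]. Testing with solutions of an adjoint problem is Holmgren's classical idea, and our identity (10) is a weak variation of constants formula, cf. Ball [11]. The closest construction is the explicit adjoint shift in travel-time coordinates that Hu and Olive [12, Prop. 2.1] use for controllability. Reciprocal weights for an adjoint system appear, for instance, in [13]. Our contribution is the observation that one short shift of the weighted solution itself yields the whole estimate, including the source term.

Section 2 recalls the boundary value problem and its solution concept. Section 3 contains the theorem and its proof. Section 4 shows that the two corrections to the statement in [1] are necessary.

## 2. Random hyperbolic boundary value problems

The setting is that of [1]. In Riemann coordinates $\mathcal R=(\mathcal R^+,\mathcal R^-)^{\mathrm T}$, deviations from a desired state obey

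$$
\partial_t\mathcal R+\Lambda(x;\xi)\,\partial_x\mathcal R=-C(x;\xi)\,\mathcal R,
\qquad
\begin{pmatrix}\mathcal R^+(t,0;\xi)\\ \mathcal R^-(t,L;\xi)\end{pmatrix}
=B\begin{pmatrix}\mathcal R^+(t,L;\xi)\\ \mathcal R^-(t,0;\xi)\end{pmatrix}
\tag{1}
$$

for $x\in[0,L]$. Here $\xi$ is a random parameter, $\Lambda=\operatorname{diag}\{\lambda^+,\lambda^-\}$, and $B\in\mathbb R^{2\times2}$ is the feedback matrix.

### 2.1 Stochastic Galerkin formulation

Let $(\phi_{\boldsymbol k})_{\boldsymbol k\in\mathbb K}$ be a finite orthonormal polynomial chaos basis and let $n=2|\mathbb K|$. The Galerkin method applied to (1), with the ansatz $\Pi_{\mathbb K}[\mathcal R]=\sum_{\boldsymbol k}\widehat{\mathcal R}_{\boldsymbol k}\phi_{\boldsymbol k}$, gives a system

$$
\partial_t\widehat{\mathcal R}+\widehat A(x)\,\partial_x\widehat{\mathcal R}=-\widehat S(x)\,\widehat{\mathcal R}
$$

with a symmetric matrix $\widehat A=\operatorname{diag}\{\widehat A^+,\widehat A^-\}$. Write $\widehat A=\mathcal TD\mathcal T^{\mathrm T}$, where $\mathcal T=\operatorname{diag}\{\mathcal T^+,\mathcal T^-\}$ is orthogonal and $D=\operatorname{diag}\{d_1,\dots,d_n\}$. As in [1], the first $|\mathbb K|$ speeds are assumed positive on $[0,L]$ and the others negative. The unknown $\zeta=\mathcal T^{\mathrm T}\widehat{\mathcal R}$ solves

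$$
\partial_t\zeta+D(x)\,\partial_x\zeta=-Q(x)\,\zeta,
\qquad \zeta^{\rm in}=\mathcal B\,\zeta^{\rm out},
\tag{2}
$$

where $Q=\mathcal T^{\mathrm T}\widehat S\mathcal T+D\mathcal T^{\mathrm T}\partial_x\mathcal T$ and

$$
\zeta^{\rm in}=\begin{pmatrix}\zeta^+(t,0)\\ \zeta^-(t,L)\end{pmatrix},\quad
\zeta^{\rm out}=\begin{pmatrix}\zeta^+(t,L)\\ \zeta^-(t,0)\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}\mathcal T^+(0)&\\&\mathcal T^-(L)\end{pmatrix}^{\!\mathrm T}(B\otimes I)\begin{pmatrix}\mathcal T^+(L)&\\&\mathcal T^-(0)\end{pmatrix}.
$$

The theorem in [1] is stated in terms of (2), so it presupposes a differentiable diagonalization. We start from the same system. All we require of it is that **the speeds $d_k$ are continuous and nowhere zero and that $Q$ is bounded and measurable.** If $Q$ is discontinuous, minima over $x$ involving $Q$ are read as essential infima.

### 2.2 $L^2$-solutions and travel times

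We equip $L^2=L^2((0,L);\mathbb R^n)$ with the equivalent inner product

$$
\langle f,g\rangle=\sum_{k=1}^n\int_0^L f_k(x)\,g_k(x)\,\frac{\mathrm dx}{|d_k(x)|}.
$$

An **$L^2$-solution** of (2) is a map $\zeta\in C([0,\infty);L^2)$ such that

$$
\langle\zeta(T),\varphi(T)\rangle-\langle\zeta(0),\varphi(0)\rangle
=\int_0^T\Big(\langle\zeta,\partial_t\varphi+D\partial_x\varphi\rangle-\langle Q\zeta,\varphi\rangle\Big)\,\mathrm dt
\tag{3}
$$

for all $T>0$ and all $\varphi\in C^1([0,T]\times[0,L];\mathbb R^n)$ with $\varphi^{\rm out}=\mathcal B^{\mathrm T}\varphi^{\rm in}$.

**Remark 1.** This is the solution concept [2, App. A] used in [1], with the test function written as $|D|^{-1}\varphi$. For $C^1$ speeds the two classes of test functions coincide. For Lipschitz speeds, (3) follows from the usual formulation by testing with $G_j\varphi$, where the $G_j$ are smooth diagonal matrices that equal $|D|^{-1}$ at $x=0,L$ and converge to it in $H^1(0,L)$. Existence of solutions is a separate statement [2, Th. A.4], which we do not use.

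Let $a_k$ be the inflow end of the $k$-th component, that is, $a_k=0$ if $d_k>0$ and $a_k=L$ if $d_k<0$. The **travel time**

$$
\tau_k(x)=\int_{a_k}^x\frac{\mathrm dy}{d_k(y)}
$$

is a $C^1$-diffeomorphism from $[0,L]$ onto an interval $[0,\ell_k]$. It sends the inflow end to $0$, the outflow end to $\ell_k$, and the measure $\mathrm dx/|d_k|$ to Lebesgue measure. Moreover,

$$
\ell_k\le \frac{L}{\lambda_{\min}}\qquad\text{for}\qquad\lambda_{\min}=\min_{k,x}|d_k(x)|.
$$

## 3. Lyapunov stability analysis

Since the basis is orthonormal and $\mathcal T$ is orthogonal, the unweighted norms satisfy

$$
\mathbb E\Big[\big\|\Pi_{\mathbb K}[\mathcal R](t,\cdot;\xi)\big\|_{L^2}^2\Big]=\|\zeta(t)\|_{L^2}^2 .
\tag{4}
$$

It therefore suffices to estimate $\zeta$.

**Theorem 1** (corrected form of [1, Th. 2]). *Given $\hat\mu,h_1,\dots,h_n>0$, put $H=\operatorname{diag}\{h_k\}$ and*

$$
W(x)=\operatorname{diag}\{w_k(x)\},\qquad w_k(x)=\frac{h_k}{|d_k(x)|}\,e^{-\hat\mu\tau_k(x)} .
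$$

*Assume the dissipativity condition*

$$
e^{\hat\mu L/(2\lambda_{\min})}\,\big\|H^{1/2}\mathcal BH^{-1/2}\big\|_2\le1,
\tag{D}
$$

*where $\|\cdot\|_2$ is the spectral norm. With $\sigma_{\min}$ denoting the smallest eigenvalue, let*

$$
\mu=\hat\mu+\min_{x\in[0,L]}\sigma_{\min}\Big\{W^{-1/2}\big(WQ+Q^{\mathrm T}W\big)W^{-1/2}\Big\}.
\tag{5}
$$

*Then, for every $L^2$-solution of (2) and all $t\ge0$, the function $\mathcal L(t)=\int_0^L\zeta^{\mathrm T}W\zeta\,\mathrm dx$ satisfies $\mathcal L(t)\le e^{-\mu t}\mathcal L(0)$. Consequently,*

$$
\mathbb E\Big[\big\|\Pi_{\mathbb K}[\mathcal R](t,\cdot;\xi)\big\|_{L^2}^2\Big]
\le c\,e^{-\mu t}\,
\mathbb E\Big[\big\|\Pi_{\mathbb K}[\mathcal R](0,\cdot;\xi)\big\|_{L^2}^2\Big],
\qquad c=\frac{\max_{k,x}w_k(x)}{\min_{k,x}w_k(x)}.
\tag{6}
$$

As in [1], the rate may have either sign, and (6) gives exponential stability when $\mu>0$.

*Proof.* Put $\rho=|D|W=\operatorname{diag}\{h_ke^{-\hat\mu\tau_k}\}$, so that $\mathcal L=\langle\rho\zeta,\zeta\rangle$, and let $N(f)=\langle\rho^{-1}f,f\rangle$.

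**Step 1: The shift.** Write $f\in L^2$ in travel time and continue it by the adjoint boundary condition:

$$
p_k(\tau_k(x))=f_k(x),\qquad p_k(\ell_k+s)=\big(\mathcal B^{\mathrm T}p(s)\big)_k\quad\text{for } s>0.
\tag{7}
$$

In steps of length $\min_k\ell_k$, this defines a locally square integrable function $p:[0,\infty)\to\mathbb R^n$. For $r\ge0$ set

$$
(V_rf)_k(x)=p_k(\tau_k(x)+r).
$$

Then $V_0f=f$, and $r\mapsto V_rf$ is continuous in $L^2$ by continuity of translations. Passing to travel time gives

$$
\begin{aligned}
e^{\hat\mu r}N(V_rf)-N(f)
&=\sum_k\Big(\int_r^{\ell_k+r}-\int_0^{\ell_k}\Big)\frac{e^{\hat\mu s}p_k(s)^2}{h_k}\,\mathrm ds\\
&=\int_0^re^{\hat\mu s}\sum_k\frac{e^{\hat\mu\ell_k}\big(\mathcal B^{\mathrm T}p(s)\big)_k^2-p_k(s)^2}{h_k}\,\mathrm ds .
\end{aligned}
\tag{8}
$$

After transposition, (D) states that $e^{\hat\mu L/\lambda_{\min}}|H^{-1/2}\mathcal B^{\mathrm T}z|^2\le|H^{-1/2}z|^2$ for all $z\in\mathbb R^n$. Since $\ell_k\le L/\lambda_{\min}$, the last integrand in (8) is nonpositive. Hence

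$$
N(V_rf)\le e^{-\hat\mu r}N(f).
\tag{9}
$$

**Step 2: Testing with the shift.** Fix $0<\delta<t$. If $f\in C_c^1((0,L);\mathbb R^n)$, then $p_k$ vanishes near $0$ and on both sides of $\ell_k$, so the recursion (7) produces a $C^1$ function. Thus $\varphi(s,\cdot)=V_{t-s}f$ is $C^1$ on $[0,t]\times[0,L]$. It satisfies $\partial_s\varphi+D\partial_x\varphi=0$ because $d_k\tau_k'=1$, and $\varphi^{\rm out}=\mathcal B^{\mathrm T}\varphi^{\rm in}$ by (7). Subtracting (3) for $T=t-\delta$ from (3) for $T=t$, we obtain

$$
\langle\zeta(t),f\rangle=\langle\zeta(t-\delta),V_\delta f\rangle-\int_0^\delta\langle Q\zeta(t-r),V_rf\rangle\,\mathrm dr .
\tag{10}
$$

By (9), both sides are bounded linear functionals of $f$. Therefore (10) holds for every $f\in L^2$.

**Step 3: The choice $f=\rho\zeta(t)$.** For this $f$ we have $\langle\zeta(t),f\rangle=N(f)=\mathcal L(t)$. The inequality $2ab\le\rho_ka^2+b^2/\rho_k$ and (9) yield

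$$
2\langle\zeta(t-\delta),V_\delta f\rangle\le\mathcal L(t-\delta)+e^{-\hat\mu\delta}\mathcal L(t).
$$

The integrand in (10) is continuous in $r$. By (5), its value at $r=0$ satisfies

$$
2\langle Q\zeta(t),\rho\zeta(t)\rangle=\int_0^L\zeta^{\mathrm T}\big(WQ+Q^{\mathrm T}W\big)\zeta\,\mathrm dx\ge(\mu-\hat\mu)\,\mathcal L(t).
$$

Inserting both bounds into (10) gives, for fixed $t>0$ and $\delta\downarrow0$,

$$
\big(2-e^{-\hat\mu\delta}+(\mu-\hat\mu)\delta\big)\,\mathcal L(t)\le\mathcal L(t-\delta)+o(\delta).
$$

The factor on the left equals $e^{\mu\delta}+o(\delta)$. So the continuous function $F(t)=e^{\mu t}\mathcal L(t)$ satisfies $F(t)\le F(t-\delta)+o(\delta)$ at every $t>0$.

For $\varepsilon>0$, the function $F(t)-\varepsilon t$ is therefore strictly larger just to the left of any $t>0$ than at $t$. Its maximum over any interval $[0,T]$ must be attained at $0$. Letting $\varepsilon\downarrow0$ gives $F(T)\le F(0)$, which is the bound on $\mathcal L$. Estimate (6) follows from (4). $\square$

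**Remark 2.** The special form of $\mathcal B$ was not used, so the proof also covers the networks considered in [1]. The speeds were never differentiated. By linearity, the estimate also proves uniqueness of $L^2$-solutions under (D).

We now compare Theorem 1 with the wording of [1, Th. 2]. The weights are the same, but the condition and the rate are printed there as

$$
e^{\hat\mu L/(2\lambda_{\min})}\,\big\|H\mathcal BH^{-1}\big\|_2\le1,
\tag{D'}
$$

$$
\mu'=\hat\mu+\min_{x\in[0,L]}\sigma_{\min}\big\{WQ+Q^{\mathrm T}W\big\}.
\tag{5'}
$$

The proof in [1] arrives at (5), and the factors $W^{-1/2}$ are lost only in passing to the final formula. The normalized rate is also the one used in [14]. Conditions (D) and (D') differ by the substitution $h_k\mapsto h_k^2$. They agree when all $h_k$ are equal, as in the computations of [1].

The corrections cost no generality. Both printed formulas can be kept if the constants in the weights are adjusted instead.

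**Corollary 1.** *Let $\hat\mu,h_1,\dots,h_n>0$ satisfy (D'). There is $\theta>0$ such that, if $W$ is formed with $\theta h_k^2$ in place of $h_k$, then $\mu'=\mu$ and (6) holds with the rate (5').*

*Proof.* For every $\theta>0$ the numbers $\theta h_k^2$ satisfy (D), so Theorem 1 applies. Let $m=\mu'-\hat\mu$ and $\nu=\mu-\hat\mu$, both computed for $\theta=1$. These are the infima of

$$
\frac{z^{\mathrm T}(WQ+Q^{\mathrm T}W)z}{z^{\mathrm T}z}
\qquad\text{and}\qquad
\frac{z^{\mathrm T}(WQ+Q^{\mathrm T}W)z}{z^{\mathrm T}Wz}
$$

over $x$ and $z\ne0$. The weights lie between two positive constants, so $m$ and $\nu$ have the same sign or both vanish. The factor $\theta$ replaces $m$ by $\theta m$ and leaves $\nu$ unchanged. Take $\theta=\nu/m$ if $m\ne0$, and $\theta=1$ otherwise. $\square$

## 4. Necessity of the corrections

Both examples are deterministic and have $L=2$. Thus $|\mathbb K|=1$, $\zeta=\mathcal R$, $Q=C$ and $\mathcal B=B$.

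### 4.1 The rate

Let

$$
D=\operatorname{diag}\{2,-2\},\qquad Q=-\tfrac32I,\qquad \mathcal B=e^{-1}I,\qquad \hat\mu=2,\qquad H=I.
$$

Both (D) and (D') hold with equality. The weights are $W=\frac12\operatorname{diag}\{e^{-x},e^{x-2}\}$, so (5') predicts decay at the rate $\mu'=\frac12$. However,

$$
\zeta(t,x)=\big(e^{(t+x)/2},\,0\big)^{\mathrm T}
$$

solves (2), and $\|\zeta(t)\|_{L^2}^2=e^{t}\|\zeta(0)\|_{L^2}^2$. Hence the printed rate is false. Formula (5) gives $\mu=-1$, which this solution attains exactly. In particular, the rate in Theorem 1 cannot be improved in general.

### 4.2 The dissipativity condition

Let $D=\operatorname{diag}\{1,-1\}$, $\hat\mu=1$, $H=\operatorname{diag}\{2,1\}$ and

$$
\mathcal B=\frac1e\begin{pmatrix}0&1/2\\2&0\end{pmatrix},\qquad
Q(x)=\begin{pmatrix}0&-e^{x-1}\\2e^{1-x}&0\end{pmatrix}.
$$

Then $W=\operatorname{diag}\{2e^{-x},e^{x-2}\}$ and

$$
H\mathcal BH^{-1}=\frac1e\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
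WQ=\frac2e\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Hence (D') holds and $\mu=\mu'=1$. But $\zeta=(e^{2x-2},\,2e^{x-1})^{\mathrm T}$ is a stationary solution, since $D\partial_x\zeta=-Q\zeta$ and

$$
\zeta^{\rm in}=\begin{pmatrix}e^{-2}\\2e\end{pmatrix}=\mathcal B\begin{pmatrix}e^{2}\\2e^{-1}\end{pmatrix}=\mathcal B\,\zeta^{\rm out}.
$$

So, with the printed weights, (D') cannot replace (D), even after the rate has been corrected.

## 5. Summary

The mean square estimate of [1] has been proved, in its correctly normalized form, for all $L^2$-solutions of the diagonalized Galerkin system under condition (D). The proof uses one explicit shift, which (D) makes contractive, and one test function, the weighted solution itself. It needs only continuous nonvanishing speeds and a bounded source matrix. Two examples show that the changes to the printed statement are necessary.
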